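\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{An Integral Test for Carbon Market Equilibria,\\ with an Application to Mean Field Electricity Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

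\begin{document}
\maketitle

\begin{abstract}
Emission targets are implemented through a price on carbon, but power plants react to a price only as fast as they can ramp. We determine when a competitive allowance market can enforce a cap on cumulative emissions. The model has one compliance period, risk-neutral firms, Brownian uncertainty, and bi-Lipschitz abatement curves which may fluctuate diffusively. It need not be Markovian. Let $A_t$ be the price sensitivity of the emissions still to come at time $t$, and assume that the volatility of the emission forecast is comparable to a deterministic function $b_t$. We prove that a hard cap has an equilibrium price if and only if $\cI=\int_0^T(b_t/A_t)^2dt$ is finite, and that the classical forward-backward equation with a digital terminal price is solvable if and only if $\cI$ is infinite. In the second case, under a polynomial lower bound on $A$, the cheapest way to meet the cap is supported by a pure bubble: a martingale which starts positive and ends at zero. In the linear Gaussian case with $\cI<\infty$, we bound the terminal price in convex order between two explicit laws. We then consider a linear-quadratic mean field model of electricity producers with ramping costs, common noise and no instantaneous abatement. Whether they compete or cooperate, common weather shocks are compatible with an equilibrium under a hard cap, while arbitrarily small common shocks to the emission rate rule it out. A state-contingent carbon tax implements the cap at least cost in both cases.
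\end{abstract}

\section{Introduction}
\label{sec:intro}

Climate policy is stated in terms of carbon budgets, and it is carried out with carbon taxes or tradable allowances. The case for allowances goes back to Montgomery \cite{montgomery}: the regulator fixes the quantity, and a competitive market finds the price which achieves it at least cost. Under uncertainty, this argument needs the price to keep moving so as to offset the shocks to emissions, including those which arrive just before the compliance date.

The electricity sector is poorly equipped for this. In the mean field model of Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{CDL}, renewable capacity is chosen once, and afterwards producers control only the rate of change of their fossil fuel use. The regulator has an emission target and sets a constant tax. The authors leave open the study of time dependent policies which respond to the producers. We take up this question, and we find that their ramping cost has a drastic consequence: the target can be attainable at finite cost, and implementable by a tax, while the allowance market has no equilibrium at all.

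This follows from a general criterion. We consider one compliance period $[0,T]$, a frictionless risk-neutral market and a Brownian filtration. Abatement is a bi-Lipschitz function of the price, which may fluctuate diffusively, and $A_t$ measures how much of it can still be obtained after time $t$. The volatility of the forecast of total emissions is adapted, and comparable to a deterministic function $b_t$ which does not vanish identically near $T$. The precise assumptions are in Condition~\ref{cond:main}. The criterion is the finiteness of
\begin{equation}\label{eq:I}
\cI=\int_0^T\frac{b_t^2}{A_t^2}\,dt .
\end{equation}
There are two standard descriptions of an allowance market. In the first the cap is hard. In the second each excess unit costs a penalty $\lambda$, and the allowance is a digital claim worth $0$ or $\lambda$ at maturity. \textit{Exactly one of these two models has a solution: the first if $\cI<\infty$, the second if $\cI=\infty$} (Theorem~\ref{th:test}).

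We also describe each side of the threshold. If $\cI=\infty$ and $A$ is bounded below by a power of the remaining variance, the shadow price of the hard cap is a pure bubble, and with a finite penalty the probability of missing the target decays only like $1/\lambda$ (Theorem~\ref{th:bubble}). If $\cI<\infty$ and the model is linear and Gaussian, this probability is $\exp(-(1+o(1))\lambda^2/2\cI)$, and the law of the terminal price lies between two explicit laws (Theorem~\ref{th:gauss}). Both regimes occur in the model of \cite{CDL} once its noises have common components. Adding a small amount $\varepsilon$ of instantaneous flexibility restores a missing equilibrium, but the whole value of an allowance then comes from an event of probability $\varepsilon^{3/4+o(1)}$ (Theorem~\ref{th:mf}).

The digital description was derived in \cite{CFH,CFHP} under an assumption excluding atoms in the law of emissions. The closest results to ours are in the work on singular forward-backward stochastic differential equations (FBSDEs) which examined this assumption. Carmona, Delarue, Espinosa and Touzi \cite{CDET} solved the digital equation under ellipticity, and found an atom at the cap in a degenerate example. Carmona and Delarue \cite{CD} proved well-posedness with a relaxed terminal condition for a class of degenerate Markovian models. Under further assumptions they showed that the atom is present and that the terminal price has full support. Several compliance periods are treated in \cite{CCC}. These papers give sufficient conditions, in Markovian models where abatement is instantaneous. They allow some coefficients that we do not, such as a volatility depending on the abated emissions. To our knowledge, the necessary and sufficient condition, its link with the hard cap, and the bounds on the law of the terminal price are new.

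Several ingredients have antecedents elsewhere. Almost sure constraints are known to produce singular multipliers \cite{RW}, which can be read as bubbles \cite{GL}; for bubbles as defects of the martingale property, see \cite{CH}. Here we identify exactly when this happens, and show that the bubble is then the entire price. An integral condition for reaching a random target at finite cost appears in \cite{BSV}. In our notation it reads $\int b^2/A<\infty$, which is weaker than $\cI<\infty$. Our Lemma~\ref{lem:variance} is a non-Markovian substitute for the gradient bounds of \cite{CDET,CD}, and the proof of Theorem~\ref{th:gauss} uses a splitting of transport and diffusion of the kind used numerically in \cite{CY}. Dynamic regulation with a quadratic terminal penalty is studied in \cite{AB}.

Section~\ref{sec:model} presents the producers' model and the equilibrium notions. Section~\ref{sec:main} states the general results, and Section~\ref{sec:regulator} applies them to the producers and their regulator. We conclude in Section~\ref{sec:conclusion}. All the proofs are in Appendix~\ref{sec:proofs}.

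\section{Mean Field Model with Common Noise}
\label{sec:model}

\subsection{The Producers' Model}

We use the dynamics of \cite{CDL} with two additions: common noise, and an optional instantaneous abatement technology. Let $B=(B^0,B^1)$, $\check W$ and $W$ be independent Wiener processes. The augmented filtration of the common noise $B$ is $(\cF_t)$. We write $\EE_t$, $\PP_t$ and $\Var_t$ for conditioning on $\cF_t$, and $\bar Q_t=\EE_t[Q_t]$, and similarly for other processes. The output $Q$, irradiance $S$, emission rate $E$, cumulative pollution $P$ and fuel use $\tilde N$ of a representative producer satisfy
\begin{equation}\label{eq:dynamics}
\begin{aligned}
Q_t&=q_0+\kappa_1\tilde N_t+R_e\phi_t, &\qquad \phi_t&=\kappa_2\big(\sin(\alpha t)+S_t\big),\\
dS_t&=(\theta-S_t)dt+\sigma_0d\check W_t+\bar\sigma_0dB^0_t, & d\tilde N_t&=N_tdt,\\
dE_t&=\delta N_tdt+\sigma_1dW_t+\bar\sigma_1dB^1_t, & dP_t&=(E_t-U_t)dt .
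\end{aligned}
\end{equation}
The initial values are deterministic, with $\tilde N_0=0$ and $S_0=\theta$. A strategy $\pi=(R_e,N,U)$ consists of a renewable investment $R_e\in[0,R_e^{\max}]$, a ramping rate $N$ and an instantaneous abatement rate $U$. The last two are square integrable and progressively measurable with respect to all the noises. Before any carbon payment, the cost is
\begin{multline}\label{eq:cost}
C(\pi;\bar Q)=\EE\int_0^T\Big[\underbracket{c_1N_t^2+\frac{U_t^2}{2\varepsilon}}_{\text{Term 1}}
+\underbracket{p_1\tilde N_t+c_2(Q_t-D_t)^2}_{\text{Term 2}}\\
-\underbracket{c_3\big(\rho_0+\rho_1(D_t-\bar Q_t)\big)Q_t}_{\text{Term 3}}\Big]dt+\underbracket{p(R_e)}_{\text{Term 4}} .
\end{multline}
Term~1 is the cost of adjusting emissions. The parameter $\varepsilon\ge0$ measures flexibility, and $\varepsilon=0$ means that $U\equiv0$, as in \cite{CDL}. Term~2 collects the fuel cost and the penalty for missing the demand $D$, which is deterministic and bounded. Term~3 is the revenue, and Term~4 is the investment cost, with $p$ convex and continuous. The constants $\kappa_1,\kappa_2,\delta,\theta,c_1,c_2$ are positive and the others are nonnegative. As in the analysis of \cite{CDL}, no sign constraint is imposed on the states.

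\subsection{Equilibrium Notions}

We replace the quadratic tax of \cite{CDL} by a price per unit of emissions which reacts to the common noise.

\begin{definition}[Carbon price]
A price is a nonnegative $(\cF_t)$-martingale $(Y_t)_{0\le t<T}$. We set $Y_T=\lim_{t\uparrow T}Y_t$. The price is closed if $Y_t=\EE_t[Y_T]$ for all $t$.
\end{definition}

In the producers' model we require $\EE\int_0^T(\varepsilon+(T-t)^2)Y_t^2dt<\infty$, and call such prices admissible. The part of the carbon bill which depends on the strategy is
\begin{equation}\label{eq:bill}
\cB_Y(\pi)=\lim_{t\uparrow T}\EE\int_0^tY_s(\delta\tilde N_s-U_s)ds=\EE\int_0^TY_s\big(\delta(T-s)N_s-U_s\big)ds .
\end{equation}
Any admissible price can be levied as a \textit{tax} on the flow of emissions. An \textit{allowance}, on the other hand, is surrendered at time $T$ and can be traded until then. Risk-neutral producers hold it at time $t$ only at the price $\EE_t[Y_T]$, so an allowance price must be closed.

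Producers take $Y$ as given. In the mean field game (MFG), $\hat\pi$ is an equilibrium if it minimizes $C(\cdot\,;\bar Q(\hat\pi))+\cB_Y$. In the mean field control problem (MFC), it is an optimum if it minimizes $\pi\mapsto C(\pi;\bar Q(\pi))+\cB_Y(\pi)$. Define
\[
\cC_\gamma(\pi)=C\big(\pi;\tfrac\gamma2\bar Q(\pi)\big),\qquad\gamma\in\{1,2\}.
\]
This functional is strongly convex, because $c_1,c_2>0$ and $\phi\ne0$. The convex functionals $\cC_1$ and $C(\cdot\,;\bar Q(\hat\pi))$ have the same directional derivatives at $\hat\pi$. So the MFG equilibrium ($\gamma=1$) and the MFC optimum ($\gamma=2$) are given by the unique minimizer of $\cC_\gamma+\cB_Y$. We call it the \textit{response} to $Y$.

Fix a cap $\Lambda\in\RR$ and a penalty $\lambda\in(0,\infty]$. A terminal price $Y_T$ and an aggregate pollution $P$ \textit{clear the market} if, almost surely,
\begin{equation}\label{eq:clear}
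0\le Y_T\le\lambda,\qquad Y_T=0\ \text{ on }\{P<\Lambda\},\qquad Y_T=\lambda\ \text{ on }\{P>\Lambda\}.
\end{equation}
Equivalently, $Y_T\in\partial g_\lambda(P)$, where $g_\lambda(x)=\lambda(x-\Lambda)_+$ and $\infty\cdot0=0$. For finite $\lambda$ this is the relaxed terminal condition of \cite{CDET,CD}. The case $\lambda=\infty$ is the \textit{hard cap}: $P\le\Lambda$ and $Y_T(\Lambda-P)=0$.

\begin{definition}[Market equilibrium]\label{def:market}
A market equilibrium is an admissible closed price $Y$ such that $Y_T$ and the pollution $\bar P_T$ of the response to $Y$ clear the market.
\end{definition}

\section{Main Theoretical Results}
\label{sec:main}

In this section $B$ has any finite dimension, and the aggregate pollution under a price $Y$ is
\begin{equation}\label{eq:reduced}
P^Y=\xi-\int_0^Ta_tf(t,Y_t)dt .
\end{equation}
Here $\xi$ is the business-as-usual pollution and $a_tf(t,\cdot)$ is the abatement curve at time $t$. Inertia corresponds to $a_t\to0$ as $t\to T$. Lemma~\ref{lem:reduction} will put the producers' model in this form.

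\begin{condition}\label{cond:main}
There are constants $K\ge1$ and $0<\ell\le L$ such that:
\begin{enumerate}[label=(\roman*)]
\item $a\ge0$ is deterministic and integrable, and $A_t=\int_t^Ta_sds>0$ for $t<T$.
\item $\xi=M_T$, where $M_t=M_0+\int_0^t\Sigma_s\cdot dB_s$ and $b_t\le|\Sigma_t|\le Kb_t$. The function $b\ge0$ is deterministic and square integrable, and $v_t=\int_t^Tb_s^2ds>0$ for $t<T$.
\item $f$ is a progressively measurable random field with $f(t,0)=0$, and the difference quotients of $y\mapsto f(t,y)$ on $\RR$ lie in $[\ell,L]$. Moreover $\Var_t(f(s,y))\le K(s-t)$ for $t\le s$ and $y\ge0$.
\end{enumerate}
\end{condition}

The last bound holds, for instance, if $f$ is deterministic, or if it depends in a uniformly Lipschitz way on an It\^o process with bounded coefficients.

A \textit{$\lambda$-equilibrium} is a closed price $Y$ such that $(Y_T,P^Y)$ satisfies \eqref{eq:clear}. We do not require $Y_T$ to be more than integrable. For $\lambda<\infty$, the \textit{digital FBSDE} is the following system, with $Z$ square integrable:
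\begin{equation}\label{eq:digital}
\begin{aligned}
dX_t&=-a_tf(t,Y_t)dt+\Sigma_t\cdot dB_t, &\qquad X_0&=M_0,\\
dY_t&=Z_t\cdot dB_t, & Y_T&=\lambda\mathbf 1_{\{X_T\ge\Lambda\}} .
\end{aligned}
\end{equation}

\begin{theorem}[Integral test]\label{th:test}
Assume Condition~\ref{cond:main}, and let $\cI$ be given by \eqref{eq:I}. For every $\lambda<\infty$ there is a unique $\lambda$-equilibrium $Y^\lambda$. Write $P^\lambda=P^{Y^\lambda}$.
\begin{enumerate}[label=(\roman*)]
\item If $\cI<\infty$, the hard cap has a unique equilibrium $Y^\infty$, and $Y^\infty_T\in L^2$. For every $\lambda\le\infty$, the law of $Y^\lambda_T$ charges every open subinterval of $(0,\lambda)$, so that $\PP(P^\lambda=\Lambda)>0$. The system \eqref{eq:digital} has no solution for any finite $\lambda$.
\item If $\cI=\infty$, the hard cap has no equilibrium. For every finite $\lambda$, we have $\PP(P^\lambda=\Lambda)=0$, and \eqref{eq:digital} has a unique solution.
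\end{enumerate}
\end{theorem}

\begin{remark}
We write $\asymp$ for equality up to positive constant factors. If $a_t\asymp(T-t)^{2k}$ and $b_t\asymp(T-t)^h$, then $\cI<\infty$ exactly when $h>2k+\frac12$. The elliptic and degenerate cases of \cite{CDET} correspond to $k=0$, with $h=0$ and $h=1$. A ramping cost gives $k=1$, and so moves the threshold from $\frac12$ to $\frac52$. Girsanov's theorem excludes an atom when $\int a^2/b^2<\infty$, but this condition is not necessary. For $a=1$ and $b_t^2=(T-t)/\log^r(eT/(T-t))$ it fails for every $r\ge0$, whereas the atom is present only for $r>1$.
\end{remark}

The absence of an equilibrium does not mean that the cap is out of reach. Let $L^2_a$ be the Hilbert space of $(\cF_t)$-progressive processes with scalar product $\langle u,u'\rangle_a=\EE\int_0^Ta_tu_tu'_tdt$. An abatement plan $u\in L^2_a$ has pollution and cost
\[
P(u)=\xi-\int_0^Ta_tu_tdt,\qquad \cK(u)=\EE\int_0^Ta_t\int_0^{u_t}f(t,\cdot)^{-1}(x)\,dx\,dt .
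\]

\begin{theorem}[Shadow price of the cap]\label{th:bubble}
Assume Condition~\ref{cond:main}, and that $A_t\ge c\,v_t^q$ for some $c,q>0$. As $\lambda\to\infty$, $Y^\lambda$ converges in $L^2_a$ to a price $Y^*$ with $Y^*_0>0$. The plan $f(\cdot,Y^*)$ is the unique minimizer of $\cK$ under the constraint $P(u)\le\Lambda$ a.s.
\begin{enumerate}[label=(\roman*)]
\item If $\cI<\infty$, then $Y^*=Y^\infty$.
\item If $\cI=\infty$, then $Y^*_T=0$ and $P^{Y^*}<\Lambda$ almost surely, and $\lambda\,\PP(P^\lambda>\Lambda)\to Y^*_0$.
\end{enumerate}
\end{theorem}

So \textit{the bubble $Y^*_0-\EE[Y^*_T]$ is either zero or the entire price.} In the linear Gaussian case, the value of $\cI$ also controls the law of the equilibrium. Let $G$ be a standard Gaussian variable, $\Phi$ its distribution function, and $\chi(z)=\min(z_+,\lambda)$. We denote the convex order by $\le_{cx}$.

\begin{theorem}[Law of the terminal price]\label{th:gauss}
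Assume Condition~\ref{cond:main} with $f(t,y)=y$, $|\Sigma_t|=b_t$ and $\cI<\infty$. Let $\lambda\le\infty$ and $Y=Y^\lambda$. Define $z\in\RR$ by $\EE[\chi(z+\sqrt\cI G)]=Y_0$. Let $\beta$ be a Wiener process started at $Y_0$, and $\tau$ its exit time from $(0,\lambda)$.
\begin{enumerate}[label=(\roman*)]
\item The function $y\mapsto\Phi^{-1}(\PP(Y_T\le y))$ is $\cI^{-1/2}$-Lipschitz on $(0,\lambda)$. The events $\{P^\lambda=\Lambda\}$ and $\{0<Y_T<\lambda\}$ coincide almost surely.
\item We have $\chi(z+\sqrt\cI G)\le_{cx}Y_T\le_{cx}\beta_{\tau\wedge\cI}$, and
\begin{equation}\label{eq:atom}
\PP(\tau>\cI)\le\PP(P^\lambda=\Lambda)\le\PP\big(0<z+\sqrt\cI G<\lambda\big).
\end{equation}
\item For finite $\lambda$,
\begin{equation}\label{eq:miss}
\Phi\Big(\frac{z-\lambda}{\sqrt\cI}\Big)\le\PP(P^\lambda>\Lambda)\le2\Phi\Big(\frac{Y_0-\lambda}{\sqrt\cI}\Big),
\end{equation}
and $\lambda^{-2}\log\PP(P^\lambda>\Lambda)\to-1/(2\cI)$ as $\lambda\to\infty$.
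\end{enumerate}
\end{theorem}

In particular, on $(0,\lambda)$ the terminal price has a density bounded by $(2\pi\cI)^{-1/2}$. Given $Y_0$, all these bounds depend on the functions $a$ and $b$ only through $\cI$.

\section{The Mean Field Model with a Regulator}
\label{sec:regulator}

We return to the producers of Section~\ref{sec:model}. The regulator would like them to solve
\begin{equation}\label{eq:regulator}
\inf_\pi\ \cC_\gamma(\pi)+\EE\big[g_\lambda(\bar P_T)\big].
\end{equation}
The second term is the cost of overshooting the target, as in \cite{CDL}. We replace the other terms of their regulator's objective by $\cC_\gamma$. For $\gamma=1$, this is the producers' expenditure minus the consumers' gross surplus. For $\gamma=2$, it is the net cost of the cooperating producers.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\omega^2=\kappa_1^2(2c_2+\gamma c_3\rho_1)/(2c_1)$ and
\[
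a_t=\varepsilon+\frac{\delta^2}{2c_1\omega^2}\tanh^2\big(\omega(T-t)\big).
\]
There exist $j\in L^2_a$, Gaussian variables $\xi^R=\xi^0-R\int_0^Ta_tj_tdt$, and a function $\Pi$, equal to $p$ plus a strictly convex quadratic polynomial, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every strategy $\pi$ with $R_e=R$ determines some $u\in L^2_a$ such that, for all admissible $Y$,
\[
\bar P_T=\xi^R-\int_0^Ta_tu_tdt,\quad \cC_\gamma(\pi)\ge\Pi(R)+\tfrac12\|u\|_a^2,\quad \cB_Y(\pi)=k_Y-\langle Y,u+Rj\rangle_a,
\]
where $k_Y$ does not depend on $\pi$. Every pair $(R,u)$ arises from a strategy for which the inequality is an equality.
\item Neither $\Pi$ nor $\xi^R$ depends on $\varepsilon$. The volatility of $\EE_t[\xi^R]$ is deterministic, and its norm $b_t$ satisfies
\[
b_t^2=\bar\sigma_1^2(T-t)^2+R^2\bar\sigma_0^2\zeta_t^2,\qquad\zeta_t\asymp(T-t)^3 .
\]
\end{enumerate}
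\end{lemma}

When $\varepsilon=0$, we have $A_t\asymp(T-t)^3$. Weather shocks reach the emissions only through the producers' own ramping, so their effect fades at the same rate as the effect of the price. The effect of a direct shock to the emission rate fades much more slowly.

\begin{theorem}\label{th:mf}
Let $\gamma\in\{1,2\}$ and $\Lambda\in\RR$.
\begin{enumerate}[label=(\roman*)]
\item For all $\varepsilon\ge0$ and $\lambda\le\infty$, problem \eqref{eq:regulator} has a unique solution. It is the response to an admissible tax $Y^{(\lambda)}$. For finite $\lambda$, this tax is also the unique market equilibrium.
\item If $\bar\sigma_1=0$ or $\varepsilon>0$, then $Y^{(\infty)}$ is the unique market equilibrium under the hard cap. For finite $\lambda$, the optimum satisfies $\PP(\bar P_T>\Lambda)\le Ce^{-c\lambda^2}$.
\item If $\bar\sigma_1>0$ and $\varepsilon=0$, there is no market equilibrium under the hard cap. The optimal tax satisfies $Y^{(\infty)}_0>0$ and $Y^{(\infty)}_T=0$ a.s. For finite $\lambda\ge1$, the optimum satisfies $c/\lambda\le\PP(\bar P_T>\Lambda)\le C/\lambda$.
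\item If $\bar\sigma_1>0$, then for small $\varepsilon>0$ the hard cap equilibrium satisfies $c\le Y^{(\infty)}_0\le C$ and
\[
c\,\varepsilon^{3/4}\le\PP\big(Y^{(\infty)}_T>0\big)\le C\,\varepsilon^{3/4}\sqrt{\log(1/\varepsilon)} .
\]
\end{enumerate}
The constants $c,C>0$ do not depend on $\lambda$, and in (iv) they do not depend on $\varepsilon$.
\end{theorem}

In case (iii), \textit{the optimal tax cannot be replaced by an allowance market.} Producers cannot offset late shocks, so the cheapest plan keeps a safety margin and the cap is never exactly reached. Allowances would then expire worthless, and nobody would pay for them earlier. A tax does not have this problem, because it is paid when the emissions occur.

\section{Conclusion}
\label{sec:conclusion}

Under Condition~\ref{cond:main}, one integral decides whether a competitive market can price a hard cap, whether emissions have an atom at the cap, and whether the allowance is a digital claim. In the linear-quadratic electricity model, the answer is the same for competing and cooperating producers. It depends only on whether instantaneous abatement is available and on where the common noise enters.

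Our analysis covers one compliance period and continuous noise. Abatement is unbounded, which is what makes a hard cap feasible under Gaussian shocks. Nonlinear abatement curves are allowed in Theorems~\ref{th:test} and~\ref{th:bubble}, but the reduction of the ramping model uses its linear-quadratic structure. Capacity constraints, plant outages and banking across periods are not treated here.

\appendix
\section{Proofs of Theorems}
\label{sec:proofs}

Condition~\ref{cond:main} is in force until the end of the proof of Theorem~\ref{th:gauss}. For a price $Y$, we set $X_t=M_t-\int_0^ta_sf(s,Y_s)ds$, so that $X_T=P^Y$. Since $f$ is Lipschitz in $y$, the bound on $\Var_t(f(s,y))$ remains true when $y$ is a nonnegative, square integrable, $\cF_t$-measurable variable. We start with four lemmas.

\begin{lemma}\label{lem:noise}
There is $\eta>0$ such that, for all $t<T$ and all $\cF_t$-measurable $x$, almost surely,
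\[
\PP_t\big((M_T-M_t-x)^2\ge v_t/2\big)\ge\eta,\qquad\PP_t(M_T-M_t>x)>0,\qquad\PP_t(M_T-M_t<x)>0 .
\]
\end{lemma}

\begin{proof}
Let $V=(M_T-M_t-x)^2$. Then $\EE_tV\ge v_t+x^2$, and $\EE_tV^2\le C(v_t+x^2)^2$ by the Burkholder--Davis--Gundy inequality, where $C$ depends only on $K$. The Paley--Zygmund inequality gives the first claim.

For $h\in\RR$, apply Girsanov's theorem with kernel $h\,b_s^2\Sigma_s/|\Sigma_s|^2$ on $[t,T]$, taken to be $0$ where $b_s=0$. Its norm is at most $|h|b_s$. Under the resulting equivalent measure, $M_T-M_t$ has conditional mean $hv_t$. So if $M_T-M_t\le x$ a.s.\ on an event of $\cF_t$, then $hv_t\le x$ on this event for every integer $h$, and the event is null. The last claim is symmetric.
\end{proof}

\begin{lemma}\label{lem:unique}
For each $\lambda\le\infty$ there is at most one $\lambda$-equilibrium. It satisfies
\begin{equation}\label{eq:lowerY}
\PP(\xi>\Lambda+1)\le(\lambda^{-1}+LA_0)\,Y_0 .
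\end{equation}
If $Y_T\in L^2$, then for all $u\in L^2_a$,
\begin{equation}\label{eq:subgrad}
\EE\big[g_\lambda(P(u))\big]\ge\EE\big[g_\lambda(P^Y)\big]-\langle Y,u-f(\cdot,Y)\rangle_a .
\end{equation}
These statements also hold if $\xi$ is deterministic.
\end{lemma}

\begin{proof}
Let $Y,Y'$ be two equilibria, and set $\Delta=Y-Y'$ and $H=X-X'$. The process $H$ is absolutely continuous, $H_0=0$, and $\Delta_t\dot H_t\le-\ell a_t\Delta_t^2$. By \eqref{eq:clear}, $\Delta_TH_T\ge0$. With $\tau_m=T\wedge\inf\{t:|\Delta_t|\ge m\}$, integration by parts gives
\[
\EE[\Delta_{\tau_m}\arctan H_{\tau_m}]\le-\ell\,\EE\int_0^{\tau_m}\frac{a_t\Delta_t^2}{1+H_t^2}dt .
\]
Since $\Delta$ is a uniformly integrable martingale, the left side tends to $\EE[\Delta_T\arctan H_T]\ge0$. Thus $a\Delta=0$ a.e. As $A_t>0$ for $t<T$, the martingale $\Delta$ vanishes at times arbitrarily close to $T$, hence everywhere.

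Next, $\PP(P^Y>\Lambda)\le Y_0/\lambda$ by \eqref{eq:clear}. The variable $\xi-P^Y$ is nonnegative with mean at most $LA_0Y_0$, so Markov's inequality gives \eqref{eq:lowerY}. Finally, \eqref{eq:subgrad} is the expectation of $g_\lambda(P(u))\ge g_\lambda(P^Y)+Y_T(P(u)-P^Y)$.
\end{proof}

The next two lemmas are the two halves of the integral test.

\begin{lemma}\label{lem:variance}
If $\cI<\infty$, every $\lambda$-equilibrium with $Y_T\in L^2$ satisfies, for $r<T$,
\begin{equation}\label{eq:variance}
\Var_r(Y_T)\le\frac{4K^2}{\ell^2}\int_r^T\frac{b_s^2}{A_s^2}ds+\frac{2K}{\ell^2}(T-r).
\end{equation}
\end{lemma}

\begin{proof}
Write $dY=Z\cdot dB$. Since $0\le Y_t\le\lambda$, \eqref{eq:clear} implies $(Y_T-Y_t)(P^Y-\Lambda)\ge0$. Conditioning on $\cF_t$ gives
\begin{equation}\label{eq:cov}
\int_t^Ta_s\EE_t\big[(Y_s-Y_t)f(s,Y_s)\big]ds\le\EE_t\int_t^TZ_s\cdot\Sigma_sds .
\end{equation}
Let $V=\Var_t(Y_s)=\EE_t\int_t^s|Z|^2$. Adding and subtracting $f(s,Y_t)$, we get
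\[
\EE_t\big[(Y_s-Y_t)f(s,Y_s)\big]\ge\ell V-\sqrt{VK(s-t)}\ge\frac\ell2V-\frac K{2\ell}(s-t).
\]
By Fubini's theorem, \eqref{eq:cov} then implies
\[
\EE_t\int_t^TA_sh_sds\le0\quad\text{for all }t<T,\qquad\text{where } h_s=\frac\ell2|Z_s|^2-\frac{Z_s\cdot\Sigma_s}{A_s}-\frac K{2\ell}.
\]
The process $h$ is integrable because $\cI<\infty$. Since $1/A_s=1/A_r+\int_r^sa_tA_t^{-2}dt$,
\[
\EE_r\int_r^Th_sds=\frac1{A_r}\EE_r\int_r^TA_sh_sds+\int_r^T\frac{a_t}{A_t^2}\,\EE_r\Big[\int_t^TA_sh_sds\Big]dt\le0 .
\]
We conclude with the inequality $Z\cdot\Sigma/A\le\frac\ell4|Z|^2+K^2b^2/(\ell A^2)$.
\end{proof}

\begin{lemma}\label{lem:nohit}
If $\cI=\infty$, then $\PP(P^Y=\Lambda)=0$ for every price $Y$, closed or not.
\end{lemma}

\begin{proof}
The paths of $Y$ are continuous and bounded. Stopping $Y$ at a level $m>Y_0$ does not change $P^Y$ on $\{\sup Y<m\}$, so we may assume that $Y$ is bounded. Set
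\[
\Theta_t=\int_t^Ta_s\big(f(s,Y_s)-\EE_t[f(s,Y_t)]\big)ds,\qquad k_t=2L^2\EE[Y_t^2]+2Kt .
\]
The function $k$ is bounded and increasing, and $\EE|f(s,Y_s)-\EE_t[f(s,Y_t)]|^2\le k_s-k_t$. By the Cauchy--Schwarz inequality,
\[
\EE[\Theta_t^2]\le A_t\int_t^Ta_s(k_s-k_t)ds=A_t\int_t^TA_sdk_s .
\]
Fubini's theorem now gives
\begin{align*}
\int_0^T\frac{a_t}{A_t^3}\EE[\Theta_t^2]dt&\le\int_0^T\Big(\frac1{A_s}-\frac1{A_0}\Big)A_sdk_s<\infty,\\
\int_0^T\frac{a_t}{A_t^3}v_tdt&=\frac12\int_0^T\Big(\frac1{A_s^2}-\frac1{A_0^2}\Big)b_s^2ds=\infty .
\end{align*}
The second integral can diverge only at $T$. So there are times $t_n\uparrow T$ with $\EE[\Theta_{t_n}^2]/v_{t_n}\to0$.

We have $P^Y-\Lambda=M_T-M_t-x_t-\Theta_t$ for an $\cF_t$-measurable variable $x_t$. By Lemma~\ref{lem:noise},
\[
\PP_t(P^Y=\Lambda)\le1-\eta+\PP_t(\Theta_t^2\ge v_t/2).
\]
Along $t_n$, the last term tends to $0$ in $L^1$, and the left side tends to $\mathbf 1_{\{P^Y=\Lambda\}}$ by martingale convergence. This indicator is therefore at most $1-\eta$, so it vanishes.
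\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
For $Y_T\in L^2(\cF_T)$, let $Y_t=\EE_t[Y_T]$ and
\[
\cD(Y)=\EE[Y_T(\xi-\Lambda)]-\EE\int_0^Ta_t\int_0^{Y_t}f(t,y)\,dy\,dt .
\]
This functional is concave and continuous on $L^2$, hence weakly upper semicontinuous, and its gradient is $P^Y-\Lambda$. For finite $\lambda$, it attains its maximum over the weakly compact set $\{0\le Y_T\le\lambda\}$. The first order condition says that $\EE[(Y'_T-Y_T)(P^Y-\Lambda)]\le0$ for all $Y'_T$ in this set, which is \eqref{eq:clear}. Uniqueness is given by Lemma~\ref{lem:unique}. Note also that any solution of \eqref{eq:digital} is a $\lambda$-equilibrium.

\smallskip\noindent{\bf Step 1: the hard cap when $\cI<\infty$.}
By Lemma~\ref{lem:variance}, $\|Y^\lambda_T\|_2\le Y^\lambda_0+C$ uniformly in $\lambda$. Since $\cD(Y^\lambda)\ge\cD(0)=0$,
\[
\frac\ell2A_0(Y_0^\lambda)^2\le(Y^\lambda_0+C)\|\xi-\Lambda\|_2 .
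\]
So $(Y_T^\lambda)$ is bounded in $L^2$. Let $Y_T\ge0$ be a weak limit along a sequence $\lambda\to\infty$. Then $\cD(Y)\ge\cD(Y')$ for all bounded $Y'_T\ge0$, and by continuity for all nonnegative $Y'_T\in L^2$. The first order condition is \eqref{eq:clear} with $\lambda=\infty$.

\smallskip\noindent{\bf Step 2: the support when $\cI<\infty$.}
Let $\lambda\le\infty$ and $Y=Y^\lambda$. Suppose that $|Y_T-y|\ge\rho$ a.s., for some $y\in(0,\lambda)$ and $\rho>0$. By \eqref{eq:variance}, there is a deterministic $t_0<T$ such that
\[
(Y_t-y)^2=\EE_t[(Y_T-y)^2]-\Var_t(Y_T)\ge\rho^2/2,\qquad t_0\le t\le T .
\]
By continuity, $Y-y$ keeps its sign on $[t_0,T]$. On $\{Y_{t_0}>y\}$ we have $Y_T>0$, so $\xi\ge P^Y\ge\Lambda$. On $\{Y_{t_0}<y\}$ we have $Y_T<\lambda$, so $P^Y\le\Lambda$ and
\[
M_T-M_{t_0}\le\Lambda-X_{t_0}+LyA_{t_0}.
\]
Both events are null by Lemma~\ref{lem:noise}, a contradiction. So $Y_T$ charges every open subinterval of $(0,\lambda)$. Since $P^Y=\Lambda$ on $\{0<Y_T<\lambda\}$, this proves (i).

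\smallskip\noindent{\bf Step 3: the case $\cI=\infty$.}
By Lemma~\ref{lem:nohit}, $P^\lambda\ne\Lambda$ a.s., so $Y^\lambda$ solves \eqref{eq:digital}. If $Y$ were an equilibrium for the hard cap, the same lemma would give $P^Y<\Lambda$, and so $Y_T=0$. As $Y$ is closed, we would have $Y\equiv0$ and $\xi=P^Y\le\Lambda$ a.s. This contradicts Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bubble}]
{\bf Step 1: covering the late shocks.}
Choose $0=t_0<t_1<\cdots$ with $v_{t_n}=2^{-n}v_0$, so that $t_n\uparrow T$. For $n\ge1$, let
\[
\Delta_n=M_{t_n}-M_{t_{n-1}},\qquad\eta_n=2^{-n/4},\qquad h^n_s=\frac{(\Delta_n-\eta_n)_+}{A_{t_n}}\mathbf 1_{\{s>t_n\}} .
\]
With $r=4q+2$, the Burkholder--Davis--Gundy inequality gives
\[
\|h^n\|_a^2\le\frac{\eta_n^{2-r}\,\EE|\Delta_n|^r}{A_{t_n}}\le C\,2^{nq}\,2^{-n(2q+1)}\,2^{nq}=C\,2^{-n}.
\]
Set $w^m=\sum_{n>m}h^n\ge0$ and $e_m=\sum_{n>m}\eta_n$. Then $\|w^m\|_a\to0$, $e_m\to0$, and
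\begin{equation}\label{eq:cover}
\xi-M_{t_m}\le e_m+\int_{t_m}^Ta_sw^m_sds .
\end{equation}
In particular, the plan $\bar u=w^0+(M_0+e_0-\Lambda)_+/A_0$ satisfies $P(\bar u)\le\Lambda$.

\smallskip\noindent{\bf Step 2: convergence.}
For finite $\lambda$, let $u^\lambda=f(\cdot,Y^\lambda)$ and $V_\lambda=\cK(u^\lambda)+\EE[g_\lambda(P^\lambda)]$. The cost $\cK$ is $1/L$-strongly convex on $L^2_a$, with gradient $Y^\lambda$ at $u^\lambda$. Together with \eqref{eq:subgrad}, this gives
\[
\cK(u)+\EE[g_\lambda(P(u))]\ge V_\lambda+\frac1{2L}\|u-u^\lambda\|_a^2,\qquad u\in L^2_a .
\]
Hence $V_\lambda\le\cK(\bar u)$, and $V_{\lambda'}\ge V_\lambda+\frac1{2L}\|u^{\lambda'}-u^\lambda\|_a^2$ for $\lambda'>\lambda$. So $u^\lambda$ and $Y^\lambda$ are Cauchy in $L^2_a$ as $\lambda\to\infty$. Every martingale $\Delta$ satisfies $A_t\EE[\Delta_t^2]\le\|\Delta\|_a^2$. Thus $Y_t^\lambda$ converges in $L^2$ for each $t<T$, and the limit $Y^*$ is a price. By \eqref{eq:lowerY} and Lemma~\ref{lem:noise}, $Y^*_0>0$.

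We have $P^\lambda\to P^{Y^*}$ in $L^2$ and $\lambda\EE[(P^\lambda-\Lambda)_+]\le\cK(\bar u)$, so $P^{Y^*}\le\Lambda$. If $P(u)\le\Lambda$, then \eqref{eq:subgrad} gives $\langle Y^\lambda,u-u^\lambda\rangle_a\ge0$. In the limit, we find that
\begin{equation}\label{eq:subgradstar}
\text{inequality \eqref{eq:subgrad} holds for $Y=Y^*$ and $\lambda=\infty$.}
\end{equation}
By strong convexity, $f(\cdot,Y^*)$ is the unique cheapest plan meeting the cap. If $\cI<\infty$, then $Y^\infty$ also satisfies \eqref{eq:subgrad}, so $Y^*=Y^\infty$.

\smallskip\noindent{\bf Step 3: complementary slackness.}
Let $\lambda$ be finite. Since $u^\lambda\ge0$, \eqref{eq:cover} gives $P^\lambda\le X^\lambda_{t_m}+e_m+\int_{t_m}^Ta_sw^m_sds$. Also $Y^\lambda_T(P^\lambda-\Lambda)\ge0$. Multiplying the first inequality by $Y_T^\lambda$ and conditioning on $\cF_{t_m}$, we get
\[
Y^\lambda_{t_m}(\Lambda-X^\lambda_{t_m}-e_m)\le\EE_{t_m}\int_{t_m}^Ta_sY^\lambda_sw^m_sds .
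\]
The right side is nonnegative, so
\[
\EE\big[Y^\lambda_{t_m}(\Lambda-X^\lambda_{t_m}-e_m)_+\big]\le\|Y^\lambda\|_a\|w^m\|_a .
\]
Let $\lambda\to\infty$, using the $L^2$ convergence of both factors on the left. Then let $m\to\infty$, using Fatou's lemma. We obtain $Y^*_T(\Lambda-P^{Y^*})=0$. If $\cI=\infty$, Lemma~\ref{lem:nohit} gives $P^{Y^*}<\Lambda$, so $Y^*_T=0$. In this case $\lambda\PP(P^\lambda>\Lambda)=Y^\lambda_0$ by Theorem~\ref{th:test}(ii), and this tends to $Y^*_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
We use two classical facts. The first is the Gaussian shift inequality, a consequence of the Neyman--Pearson lemma (see \cite{KL}). If $\mathbf G$ is a standard Gaussian vector, $O$ a Borel set and $\mathbf h$ a vector, then
\begin{equation}\label{eq:shift}
\Phi^{-1}\big(\PP(\mathbf G+\mathbf h\in O)\big)\ge\Phi^{-1}\big(\PP(\mathbf G\in O)\big)-|\mathbf h| .
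\end{equation}
The second is the cut criterion \cite{KN}. Let $V$ and $V'$ be integrable with the same mean. If $\PP(V'\le y)-\PP(V\le y)$ is nonnegative to the left of some point and nonpositive to its right, then $V\le_{cx}V'$.

\smallskip\noindent{\bf Step 1: a discrete model.}
Let $n$ be a power of $2$ and $t_k=kT/n$. Set $A^n_t=A_{t_{k-1}}$ on $(t_{k-1},t_k]$. The variable $G_k=(M_{t_k}-M_{t_{k-1}})/A_{t_{k-1}}$ is centered Gaussian and independent of $\cF_{t_{k-1}}$. Let $\nu_k$ be its variance. Then $\cI_n=\sum_k\nu_k=\int_0^T(b_t/A_t^n)^2dt$ increases to $\cI$.

For $1\le k<n$, let $r_k=A_{t_k}/A_{t_{k-1}}\in(0,1]$. Starting from $\hat\varphi_n=\chi$, define backwards
\[
\varphi_{k-1}(x)=\EE[\hat\varphi_k(x+G_k)],\qquad\psi_k(x)=r_kx+(1-r_k)\varphi_k(x),\qquad\hat\varphi_k=\varphi_k\circ\psi_k^{-1}.
\]
If $\varphi_k$ is nondecreasing and $1$-Lipschitz, then for $x>x'$,
\begin{equation}\label{eq:psi}
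\max\big(r_k(x-x'),\,\varphi_k(x)-\varphi_k(x')\big)\le\psi_k(x)-\psi_k(x')\le x-x' .
\end{equation}
By induction, each $\psi_k$ is an increasing bijection of $\RR$, and all the $\varphi_k$ and $\hat\varphi_k$ are nondecreasing and $1$-Lipschitz. Now define forwards
\[
z_0=\frac{M_0-\Lambda}{A_0},\qquad\hat z_k=z_{k-1}+G_k,\qquad z_k=\psi_k^{-1}(\hat z_k)\quad(k<n),
\]
and let $Y^n_t=\EE_t[\chi(\hat z_n)]$. Backward induction gives $Y^n_{t_k}=\varphi_k(z_k)$ for $k<n$. The definition of $\psi_k$ then yields
\begin{equation}\label{eq:zk}
A_{t_k}z_k=M_{t_k}-\Lambda-\sum_{i=1}^k(A_{t_{i-1}}-A_{t_i})Y^n_{t_i},\qquad k<n .
\end{equation}
For a square integrable martingale $V$, put
\[
P_n(V)=\xi-\sum_{i=1}^n(A_{t_{i-1}}-A_{t_i})V_{t_i}=\xi-A_0V_0-\int_0^TA^n_tdV_t .
\]
By \eqref{eq:zk}, $P_n(Y^n)-\Lambda=A_{t_{n-1}}(\hat z_n-\chi(\hat z_n))$. So the pair $(Y^n_T,P_n(Y^n))$ satisfies \eqref{eq:clear}. On $[t_{k-1},t_k]$, $Y^n_t$ is a Gaussian average of $\hat\varphi_k$ evaluated at $z_{k-1}+(M_t-M_{t_{k-1}})/A_{t_{k-1}}$. This average is $1$-Lipschitz, so It\^o's formula gives
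\begin{equation}\label{eq:qv}
d\langle Y^n\rangle_t\le(b_t/A_t)^2dt .
\end{equation}

\smallskip\noindent{\bf Step 2: convergence.}
Let $\Delta=Y^n-Y$ and $e_n=\|\Delta_T\|_2$. Since $P^Y=\xi-A_0Y_0-\int A\,dY$ and $A^n\to A$ uniformly, $d_n=\|P_n(Y)-P^Y\|_2$ tends to $0$. The monotonicity of \eqref{eq:clear} and the inequality $A^n\ge A$ give, for $t<T$,
\[
0\le\EE\big[\Delta_T(P_n(Y^n)-P^Y)\big]\le-A_0\Delta_0^2-\EE\int_0^TA^n_sd\langle\Delta\rangle_s+e_nd_n\le-A_t\EE[\Delta_t^2]+e_nd_n .
\]
With \eqref{eq:qv}, this implies
\[
e_n^2\le\frac{e_nd_n}{A_t}+2\EE[(Y_T-Y_t)^2]+2\int_t^T\frac{b_s^2}{A_s^2}ds .
\]
Letting $n\to\infty$ and then $t\to T$, we get $e_n\to0$. In particular $\langle Y\rangle_T\le\cI$.

\smallskip\noindent{\bf Step 3: proof of (i).}
Fix $h>0$, and increase each $G_k$ by $h\nu_k/\cI_n$. By \eqref{eq:psi}, the increasing maps $\psi_k^{-1}$ do not shrink distances, so $\hat z_n$ increases by at least $h$. In standardized coordinates, this shift has norm $h/\sqrt{\cI_n}$. Applying \eqref{eq:shift} to the set $\{\hat z_n\le y+h\}$, we find
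\[
\Phi^{-1}\big(\PP(\hat z_n\le y)\big)\ge\Phi^{-1}\big(\PP(\hat z_n\le y+h)\big)-h/\sqrt{\cI_n}.
\]
For $y\in(0,\lambda)$ we have $\{\hat z_n\le y\}=\{Y^n_T\le y\}$, and $0<\PP(Y_T\le y)<1$ by Theorem~\ref{th:test}. Passing to the limit at the continuity points of the law of $Y_T$, which are dense, proves the Lipschitz bound.

The same argument shows that $z_k$ has a density bounded by $(2\pi\sum_{i\le k}\nu_i)^{-1/2}$ when this sum is positive. Fix $t<T$ with $t/T$ dyadic and $\int_0^tb^2/A^2\ge\cI/2$. By \eqref{eq:zk} and Step~2, the variable $z_k$ with $t_k=t$ converges in $L^2$ to $\bar z_t=(X_t-\Lambda)/A_t$. So $\bar z_t$ has a density bounded by $(\pi\cI)^{-1/2}$. On the event $\{P^Y=\Lambda\}$,
\[
\bar z_t=\frac1{A_t}\int_t^Ta_sY_sds-\frac{M_T-M_t}{A_t}.
\]
The right side tends to $Y_T$ in $L^2$ as $t\to T$, because $v_t/A_t^2\le\int_t^Tb^2/A^2$. The uniform density bound then gives $\PP(P^Y=\Lambda,\,Y_T=y)=0$ for every real $y$. With \eqref{eq:clear}, this proves that the two events in (i) coincide.

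\smallskip\noindent{\bf Step 4: proof of (ii) and (iii).}
Let $Y^-=\chi(z+\sqrt\cI G)$ and $Y^+=\beta_{\tau\wedge\cI}$. On $(0,\lambda)$, the distribution function of $Y^-$ is $\Phi((y-z)/\sqrt\cI)$. By (i), the function $\Phi^{-1}(\PP(Y_T\le y))-(y-z)/\sqrt\cI$ is nonincreasing there. The cut criterion gives $Y^-\le_{cx}Y_T$.

By the Dambis--Dubins--Schwarz theorem, we can realize $\beta$ on an extension of the space so that $Y_T=\beta_{\langle Y\rangle_T}$. The stopping time $\langle Y\rangle_T$ is at most $\cI$ by Step~2, and at most $\tau$ because $Y$ stays in $[0,\lambda]$. Optional sampling and Jensen's inequality give $Y_T\le_{cx}Y^+$.

Test these two inequalities against $(1-my)_+$ and, for finite $\lambda$, against $(1-m(\lambda-y))_+$. Letting $m\to\infty$, we get
\[
\PP(Y^-=e)\le\PP(Y_T=e)\le\PP(Y^+=e),\qquad e\in\{0,\lambda\}.
\]
With (i), this gives \eqref{eq:atom}. With the reflection principle, it also gives \eqref{eq:miss}.

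Finally, $Y_0^\lambda$ is bounded above by Step~1 of the proof of Theorem~\ref{th:test}. For $\lambda\ge1$, it is bounded away from $0$ by \eqref{eq:lowerY}. Since $\EE[(z+\sqrt\cI G)_+]\ge Y_0^\lambda$, the number $z$ is bounded below. The limit in (iii) now follows from \eqref{eq:miss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $n=\bar N$ and $x_t=\int_0^tn_sds=\EE_t[\tilde N_t]$. The pollution $\bar P_T$ and the bill $\cB_Y$ depend on the strategy only through $(n,\bar U)$. By orthogonality, $\cC_\gamma$ is the sum of a functional of $(R,N-n,U-\bar U)$ and a functional of $(R,n,\bar U)$. For fixed $R$, the first attains its minimum over the fluctuations, and this minimum depends only on $R$. Up to a function of $R$, the second is
\begin{equation}\label{eq:meanpart}
\EE\int_0^T\Big[c_1(n_t^2+\omega^2x_t^2)+(h_t+Rm\bar\phi_t)x_t+\frac{\bar U_t^2}{2\varepsilon}\Big]dt .
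\end{equation}
Here $m=\kappa_1(2c_2+\gamma c_3\rho_1)$, and $h$ is deterministic and bounded. The terms in $U$ are absent if $\varepsilon=0$.

Set $H_t=\cosh(\omega(T-t))$, $\vartheta_t=\omega^{-1}\tanh(\omega(T-t))$ and $w=n+\omega^2\vartheta x$. The map $n\mapsto w$ is a bijection of the square integrable $(\cF_t)$-progressive processes, with $x_t=H_t\int_0^tw_sH_s^{-1}ds$. Since $\dot\vartheta=\omega^2\vartheta^2-1$, we have $w^2=n^2+\omega^2x^2+\frac d{dt}(\omega^2\vartheta x^2)$. Also $\int_s^TH_tdt=H_s\vartheta_s$. Therefore
\[
\int_0^T(n_t^2+\omega^2x_t^2)dt=\int_0^Tw_t^2dt,\qquad\int_0^T(T-t)n_tdt=\int_0^Tx_tdt=\int_0^T\vartheta_tw_tdt .
\]
Similarly, the linear term of \eqref{eq:meanpart} equals $\EE\int_0^T(J^0_s+RJ^1_s)w_sds$, where
\[
J^0_s=\frac1{H_s}\int_s^TH_th_tdt,\qquad J^1_s=\frac m{H_s}\EE_s\int_s^TH_t\bar\phi_tdt .
\]
Define
\[
\hat w=w+\frac{J^0+RJ^1}{2c_1},\qquad au=\bar U-\delta\vartheta\hat w,\qquad aj=\frac{\delta\vartheta J^1}{2c_1}.
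\]
Since $a=\varepsilon+\delta^2\vartheta^2/(2c_1)$, we have $aj^2\le(J^1)^2/(2c_1)$, so $j\in L^2_a$. Up to a function of $R$, \eqref{eq:meanpart} equals $\EE\int_0^T(c_1\hat w^2+\bar U^2/(2\varepsilon))dt$. By the Cauchy--Schwarz inequality, this is at least $\frac12\|u\|_a^2$. For any given $u$, equality holds with $\bar U=\varepsilon u$ and $\hat w=-\delta\vartheta u/(2c_1)$. This proves the claims about $\cC_\gamma$, with $\Pi(R)=\min_{N,U}\cC_\gamma(R,N,U)$. The minimum is attained with $U=0$, so $\Pi$ does not depend on $\varepsilon$. The function $\Pi-p$ is a partial minimum of a strongly convex quadratic functional, hence a strictly convex quadratic polynomial.

Next, $\delta\vartheta w-\bar U=-a(u+Rj)-\delta\vartheta J^0/(2c_1)$. This gives the formula for $\bar P_T$, with
\[
\xi^0=P_0+E_0T-\frac\delta{2c_1}\int_0^T\vartheta_tJ^0_tdt+\bar\sigma_1\int_0^T(T-t)dB^1_t .
\]
It also gives the formula for $\cB_Y$, once we know that $\EE\int_0^T(T-t)Y_tn_tdt=\EE\int_0^T\vartheta_tY_tw_tdt$. If $Y$ is closed and $Y_T\in L^2$, both sides equal $\EE[Y_T\int_0^Tx_tdt]$. For a general admissible $Y$, apply this to $Y_{\cdot\wedge t}$. As $t\uparrow T$, this process converges to $Y$ in $L^2_a$, because $\EE[(Y_s-Y_t)^2]\le\EE[Y_s^2]$ for $s\ge t$.

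Finally, the random part of $\bar\phi_t$ is $\kappa_2\bar\sigma_0\int_0^te^{-(t-r)}dB^0_r$. So the random part of $\int_0^Ta_tj_tdt$ is $\bar\sigma_0\int_0^T\zeta_rdB^0_r$, where
\[
\zeta_r=\frac{\delta m\kappa_2}{2c_1}\int_r^T\frac{\vartheta_s}{H_s}\int_s^TH_te^{-(t-r)}dt\,ds\asymp\int_r^T\vartheta_s^2ds\asymp(T-r)^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mf}]
Since $a_t\asymp\varepsilon+(T-t)^2$, the admissible prices are those in $L^2_a$. By Lemma~\ref{lem:reduction}, the response to such a price has $u=Y$ and $R_e=\mathcal R(\langle Y,j\rangle_a)$. Here $\mathcal R(x)$ is the minimizer of $\Pi(R)-xR$ over $[0,R_e^{\max}]$, a continuous nondecreasing function of $x$.

For fixed $R$, consider the model \eqref{eq:reduced} with $\xi=\xi^R$ and $f(t,y)=y$. We have $A_t\asymp\varepsilon(T-t)+(T-t)^3$, so
\begin{equation}\label{eq:IR}
\cI\asymp\int_0^T\frac{\bar\sigma_1^2s^2+R^2\bar\sigma_0^2s^6}{(\varepsilon s+s^3)^2}ds ,
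\end{equation}
uniformly in $R$ and $\varepsilon$. Whatever the value of $R$, this is finite if and only if $\bar\sigma_1=0$ or $\varepsilon>0$.

Fix $\lambda\le\infty$. If $\xi^R$ is random, then Condition~\ref{cond:main} holds and $A_t\ge c\,v_t$. In that case, let $Y[R]$ be the $\lambda$-equilibrium if $\lambda<\infty$, and the price $Y^*$ of Theorem~\ref{th:bubble} if $\lambda=\infty$. If $\xi^R$ is deterministic, let $Y[R]$ be the constant $\chi((\xi^R-\Lambda)/A_0)$, which is the unique $\lambda$-equilibrium.

\smallskip\noindent{\bf Step 1: the optimal tax.}
Let $\Gamma(u)=\EE[g_\lambda(\xi^0-\int_0^Ta_tu_tdt)]$, a convex function on $L^2_a$. By \eqref{eq:subgrad} and \eqref{eq:subgradstar}, $-Y[R]$ is a subgradient of $\Gamma$ at $Y[R]+Rj$. Subgradients are monotone, so
\[
\|Y[R]-Y[R']\|_a^2+(R-R')\langle Y[R]-Y[R'],j\rangle_a\le0 .
\]
Thus $R\mapsto\langle Y[R],j\rangle_a$ is Lipschitz and nonincreasing. The equation $R=\mathcal R(\langle Y[R],j\rangle_a)$ therefore has a unique solution $\hat R$. Set $Y^{(\lambda)}=Y[\hat R]$. Its response $\hat\pi$ has investment $\hat R$. For any strategy $\pi$, the subgradient inequality and the optimality of $\hat\pi$ give
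\[
\EE[g_\lambda(\bar P_T(\pi))]-\EE[g_\lambda(\bar P_T(\hat\pi))]\ge\cB_{Y^{(\lambda)}}(\pi)-\cB_{Y^{(\lambda)}}(\hat\pi)\ge\cC_\gamma(\hat\pi)-\cC_\gamma(\pi).
\]
So $\hat\pi$ solves \eqref{eq:regulator}, with a finite value. It is the only solution, by strong convexity.

\smallskip\noindent{\bf Step 2: the market.}
An admissible price $Y$ is a market equilibrium if and only if it is a $\lambda$-equilibrium for $\xi^R$, with $R=\mathcal R(\langle Y,j\rangle_a)$. If $\lambda$ or $\cI$ is finite, this means $Y=Y[R]$, and so $R=\hat R$. If $\lambda=\cI=\infty$, Theorem~\ref{th:test} excludes it for every $R$, and Theorem~\ref{th:bubble} gives $Y_0^{(\infty)}>0=Y_T^{(\infty)}$.

\smallskip\noindent{\bf Step 3: the estimates.}
Write $Y=Y^{(\lambda)}$. Let $V<\infty$ be the value of \eqref{eq:regulator} for $\lambda=\infty$ and $\varepsilon=0$. It bounds the value for all $\lambda$ and $\varepsilon$, so
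\[
\min\Pi+\tfrac12A_0Y_0^2\le\Pi(\hat R)+\tfrac12\|Y\|_a^2\le V .
\]
Hence $Y_0\le C$ uniformly. If $\bar\sigma_1>0$, the Gaussian variables $\xi^R$ have bounded means and variances at least $\bar\sigma_1^2T^3/3$. Then \eqref{eq:lowerY} gives $Y_0\ge c$ for $\lambda\ge1$ and $\varepsilon\le1$.

In case (ii), $\cI$ is bounded uniformly in $R$, and the estimate follows from \eqref{eq:miss} when $\xi^{\hat R}$ is random. When it is deterministic, the cap is met as soon as $\lambda>Y_0$. In case (iii), $\PP(\bar P_T>\Lambda)=Y_0/\lambda$ by Theorem~\ref{th:test}(ii).

In case (iv), \eqref{eq:IR} gives $\cI\asymp\int_0^T(\varepsilon+s^2)^{-2}ds\asymp\varepsilon^{-3/2}$, so $y=Y_0/\sqrt\cI\asymp\varepsilon^{3/4}$. By Theorem~\ref{th:gauss}(i) and \eqref{eq:atom},
\[
2\Phi(y)-1\le\PP(Y_T>0)\le\Phi(-x),\qquad\text{where }\EE[(G-x)_+]=y .
\]
As $y\to0$, we have $\Phi(-x)\sim xy$ and $x\sim\sqrt{2\log(1/y)}$. This proves (iv).
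\end{proof}

\end{document}
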